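\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\begin{frontmatter}

\title{Sample thresholds and resonances for data-driven constrained switching linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many observations the sampled Lyapunov program needs in order to approach a nonzero constrained joint spectral radius. When switching words of length $l$ are drawn uniformly, the threshold is at exponential rate $h-h_*$, where $h$ is the entropy of the automaton and $h_*$ is the largest entropy of a worst-case switching process. We then show that $h_*>0$ requires an arithmetic accident. For real matrices in any dimension $n\ge2$, it forces two products of equal length to be in resonance, exactly or with superexponentially small error. For algebraic entries the resonance is exact. For nonresonant algebraic matrices with a spectral gap, such as positive ones, there are at most $\exp(Cl^\alpha)$ worst-case words, with $\alpha<1$, and we obtain a finite-sample lower bound. In a $d$-parameter polynomial family with rational coefficients, $h_*=0$ for all automata, outside countably many explicit algebraic sets and a set of Hausdorff dimension at most $d-1$. The lower bounds concern the sampled program, not arbitrary estimators.
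\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks how much data a sampled Lyapunov program needs before it sees the worst case of a constrained switching linear system.

\textbf{Switching systems.} A tuple $\bS=(A_1,\dots,A_m)$ of real $n\times n$ matrices and an automaton $\bG$ define the system
\begin{equation}
x_{t+1}=A_{\sigma(t)}x_t,
\end{equation}
where $\sigma$ must label a path of $\bG$. Its worst-case growth rate is the \emph{constrained joint spectral radius} (\emph{CJSR}) $\rho$, and it is stable exactly when $\rho<1$ (see \cite{philippe}).

\textbf{Data-driven approach.} When $\bS$ is unknown, one can fit a quadratic Lyapunov function to $N$ random trajectories of length $l$, and inflate the resulting rate to get a probabilistic bound on $\rho$ (see \cite{kenanian} and \cite{berger}). \cite{banse} extended this method to constrained systems. Under uniform sampling, their bound becomes informative once $N$ is large compared with the number of admissible products, which is at most $e^{hl+o(l)}$ for an automaton of entropy $h$. Later work treats multiple Lyapunov functions, noise and adaptive sampling (see \cite{banse2}, \cite{banse3} and \cite{vuille}). Entropy also enters the model-based bounds of \cite{legat}.

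These results give sufficient sample sizes. For a given system, far fewer samples may do: if all the matrices are stochastic, then every switching sequence is a worst case. We want to know which systems allow an exponential saving.

\textbf{Worst-case switching.} The answer depends on the entropy $h_*$ of the switching processes that attain $\rho$, which belong to the theory of Mather sets (see \cite{morris13} and \cite{bochi}). \cite{bochirams} proved $h_*=0$ for unconstrained $2\times2$ systems that are dominated and satisfy a nonoverlapping condition. They asked about higher dimensions, about removing domination, and about sharper bounds on the number of worst-case words. \cite{hare} showed that this number can exceed any fixed power of $l$. For analytic functions over analytic expanding circle maps, \cite{gaoshen} showed that positive entropy only occurs in a degenerate case. We prove statements of this kind for matrices of any size and for all automata.

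\textbf{Outline.} Section~\ref{setting} sets up the problem. In Section~\ref{main} we locate the threshold for uniform sampling (Proposition~\ref{threshold}) and prove three theorems. Theorem~\ref{inverse} shows that $h_*>0$ forces superexponentially accurate resonances, which are exact for algebraic entries. Theorem~\ref{power} gives a stretched exponential bound for nonresonant algebraic systems with a spectral gap. Theorem~\ref{family} bounds the dimension of the exceptional parameters in rational polynomial families. The form of Theorems~\ref{inverse} and~\ref{family} is modelled on the work of \cite{hochman} on self-similar measures, although the proofs are different.

\section{Problem setting}\label{setting}

\subsection{Preliminaries}

Throughout, $n,m\ge2$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes constants that may depend on the system and change from line to line.

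\textbf{Constrained joint spectral radius.} An automaton $\bG(V,E)$ is a finite strongly connected directed graph with edge labels in $\{1,\dots,m\}$. A word is \emph{accepted} if it labels a path, and $\cL_l$ is the set of accepted words of length $l$. We write $A_w=A_{w_l}\cdots A_{w_1}$ and
\begin{align}
\rho=\rho(\bG,\bS)&=\lim_{l\to\infty}\max_{w\in\cL_l}\|A_w\|^{1/l},\\
h(\bG)&=\lim_{l\to\infty}\tfrac1l\log|\cL_l|.
\end{align}
We always assume $\rho>0$. The $r$-th exterior power of a matrix $A$ is $\Lambda^rA$.

\textbf{Maximizing measures.} Let $\mu$ be a shift-invariant probability measure on the bi-infinite accepted sequences. It has an entropy $h(\mu)$ and a Lyapunov exponent
\[
\lambda(\mu)=\inf_l\tfrac1l\textstyle\sum_{w\in\cL_l}\mu(w)\log\|A_w\|.
\]
Both are affine and upper semicontinuous in $\mu$.

\begin{prop}[\cite{cao}]\label{vp}
For $q>0$,
\[
\lim_{l\to\infty}\tfrac1l\log\sum_{w\in\cL_l}\|A_w\|^q=\max_\mu\,\big(h(\mu)+q\lambda(\mu)\big).
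\]
\end{prop}

In particular $\max\lambda=\log\rho$. We call $\mu$ \emph{maximizing} if $\lambda(\mu)=\log\rho$, and define
\begin{equation}
h_*=\max\{h(\mu):\mu\text{ is maximizing}\}.
\end{equation}
The maximizing measures form a compact face, so an ergodic one attains $h_*$. A \emph{worst-case word} is a word of positive probability for some maximizing measure.

We use Kingman's theorem freely. We also use the following consequence of the Shannon--McMillan theorem: for ergodic $\mu$, a set of words of length $l$ and of measure at least $1/2$ has at least $e^{h(\mu)l-o(l)}$ elements. Our combinatorial tool is the following.

\begin{prop}[\cite{erdos}]\label{box}
For $D,t\ge2$ there is $C$ such that, for every finite set $S$, each subset of $S^D$ with more than $C|S|^{D-t^{1-D}}$ elements contains a product $U_1\times\dots\times U_D$ with all $|U_i|=t$.
\end{prop}

\subsection{Problem formulation}

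\textbf{Data-driven setting.} The sample $\omega_N$ consists of $N$ independent pairs $(x,w)$, drawn from the product of the uniform laws on the unit sphere and on $\cL_l$. For a fixed $\bar c\ge1$, the program of \cite{banse} has the value
\begin{equation}\label{program}
\begin{split}
\gamma^*(\omega_N)=\min\ &\gamma\\
\text{s.t. }&\gamma\ge0,\quad I\preceq P\preceq\bar cI,\\
&(A_wx)^TP(A_wx)\le\gamma^{2l}x^TPx\\
&\text{for all }(x,w)\in\omega_N.
\end{split}
\end{equation}
We ask how fast $N$ must grow with $l$ for $\gamma^*(\omega_N)$ to approach $\rho$. Define the set of nearly extremal words
\[
\cW_l(\eps)=\{w\in\cL_l:\|A_w\|\ge(e^{-\eps}\rho)^l\}.
\]
Taking $P=I$ in \eqref{program} shows that
\begin{equation}\label{union}
\mathbb P\big(\gamma^*(\omega_N)\ge e^{-\eps}\rho\big)\le N|\cW_l(\eps)|/|\cL_l|.
\end{equation}

\section{Main results}\label{main}

We state all results first and prove them in the subsections that follow. The first one reduces the sampling question to $h_*$.

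\begin{prop}\label{threshold}
Let $N=\lceil e^{Rl}\rceil$ with $R\ge0$, and let $l\to\infty$. If $R>h(\bG)-h_*$, then $\gamma^*(\omega_N)\to\rho$ in probability. If $R<h(\bG)-h_*$, there is $\eps>0$ such that $\gamma^*(\omega_N)<e^{-\eps}\rho$ with probability tending to one.
\end{prop}

Below the threshold, therefore, no valid inflation factor can tend to one, and a suitable multiple of $\bS$ is unstable while \eqref{program} reports a rate below one.

Define the \emph{resonance gap}
\begin{equation}
\Delta_l=\min\big|\det(\Lambda^rA_u-\Lambda^rA_{u'})\big|,
\end{equation}
where the minimum is over $1\le r<n$ and distinct $u,u'\in\{1,\dots,m\}^l$. We call $\bS$ \emph{resonant} if $\Delta_l=0$ for some $l$, and hence for all larger $l$. A tuple with a singular matrix is resonant. For invertible matrices, resonance means that some $r$ eigenvalues of some $A_u^{-1}A_{u'}$ have product one. In a nonresonant tuple, distinct words of equal length have distinct products, so our sampling law is the uniform law on products considered by \cite{banse}.

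\begin{thm}\label{inverse}
Let $\bS$ be any real tuple. If $h_*>0$ for some automaton, then $\Delta_l^{1/l}\to0$. If moreover the entries of $\bS$ are algebraic, then $\bS$ is resonant.
\end{thm}

Under a spectral gap assumption we obtain a power saving. The assumption holds for entrywise positive matrices, by Birkhoff's contraction theorem.

\begin{thm}\label{power}
Let $\bS$ be nonresonant with algebraic entries, and assume $\rho(\bG,\Lambda^2\bS)<\rho(\bG,\bS)^2$. There are $C$ and $\alpha<1$ such that the number of worst-case words of length $l$ is at most $\exp(Cl^\alpha)$, and
\begin{equation}\label{near}
\log|\cW_l(\eps)|\le Cl\,\big(\log\tfrac1\eps\big)^{\alpha-1}
\end{equation}
for $1/l\le\eps\le1/2$. In this range, $\gamma^*(\omega_N)\ge e^{-\eps}\rho$ can hold with probability $\beta$ only if
\begin{equation}\label{finite}
N\ge\beta\exp\Big(lh(\bG)-Cl\big(\log\tfrac1\eps\big)^{\alpha-1}\Big).
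\end{equation}
\end{thm}

There are many such tuples in every dimension.

\begin{prop}\label{dense}
Nonresonant tuples with rational entries are dense in $(\mathbb R^{n\times n})^m$.
\end{prop}

For transcendental entries we have no exponential lower bound on $\Delta_l$. Proving one for typical matrices is a problem of the type raised by \cite{gjs}. The next theorem avoids it. Say that $\bS$ has a \emph{coincidence} if some $A_i$ is singular, or if the products of three distinct words of equal length map a nonzero proper subspace to the same image, in one of the representations $\Lambda^r\mathbb C^n$, $1\le r<n$, or $\mathrm{Sym}^2\mathbb C^n$. For fixed words this is an algebraic condition.

\begin{thm}\label{family}
Let the entries of $\bS(\theta)$ be polynomials in $\theta\in\mathbb R^d$ with rational coefficients, $d\ge1$. There is a set $\mathcal Z\subset\mathbb R^d$ of Hausdorff dimension at most $d-1$ with the following property. If $\theta\notin\mathcal Z$ and $\bS(\theta)$ has no coincidence, then $h_*=0$ for every automaton.
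\end{thm}

In particular, $\mathcal Z$ has dimension zero when a single gain is tuned.

\begin{cor}\label{all}
Outside a set of tuples of Hausdorff dimension at most $mn^2-1$, the threshold in Proposition~\ref{threshold} equals $h(\bG)$ for every automaton.
\end{cor}

For $n=2$ this dimension is attained. If the matrices are invertible and $A_1$ has trace zero, then $A_1^2$ is scalar and $A_{112}=A_{211}$. For the automaton that concatenates these two words, every measure is maximizing and $h_*=h(\bG)=\frac13\log2$.

\subsection{The threshold}

\emph{Proof of Proposition~\ref{threshold}.} Typical words of an ergodic maximizing measure of entropy $h_*$ give $|\cW_l(\eps)|\ge e^{h_*l-o(l)}$ for each $\eps>0$. Given $w$, the event $\|A_wx\|\ge\|A_w\|/2$ has probability bounded below in terms of $n$. So if $R>h(\bG)-h_*$, then with probability tending to one some observation satisfies this event and has $w\in\cW_l(\eps)$. Its constraint gives $\gamma^*(\omega_N)^l\ge(e^{-\eps}\rho)^l/(2\sqrt{\bar c})$. Also $\gamma^*(\omega_N)\le\max_w\|A_w\|^{1/l}\to\rho$.

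For the converse, Proposition~\ref{vp} bounds the upper exponential growth rate of $|\cW_l(\eps)|$ by
\[
q\eps+\max_\mu\big(h(\mu)+q(\lambda(\mu)-\log\rho)\big).
\]
As $q\to\infty$, every limit point of the maximizers is a maximizing measure, so the maximum tends to $h_*$ by upper semicontinuity. Choose $q$ large and then $\eps$ small, and apply \eqref{union}.\hfill$\square$

\subsection{Worst-case words produce ties}

In this subsection $h(\bG)>0$, and $\bS$ is nonresonant or has no coincidence. We use the multinorms of \cite{philippe} and, as in \cite{morris10}, exterior powers.

A finite labelled graph that accepts exponentially many words has two loops at one node whose labels do not commute. Indeed, otherwise each strongly connected component only accepts factors of one periodic sequence, and the number of words is polynomial.

\begin{lem}\label{loops}
We have $\|A_w\|\le C\rho^{|w|}$ for all accepted $w$. If the words $a,b$ do not commute, then $\rho^{-|a|}A_a$ and $\rho^{-|b|}A_b$ are not isometries of a common norm.
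\end{lem}

\emph{Proof.} Let $a,b$ be noncommuting words. Suppose $A_a$ and $A_b$ preserve a complex subspace $W$ of dimension $0<r<n$. Then $\Lambda^rA_{ab}$ and $\Lambda^rA_{ba}$ agree on $\Lambda^rW$, which is a resonance. The words $aab$, $aba$, $baa$ give a coincidence. So no such $W$ exists.

The matrices $\rho^{-|w|}A_w$, for loops $w$ at a suitable node, thus form an irreducible semigroup. By Burnside's theorem it spans $\mathbb C^{n\times n}$. Its elements have spectral radius at most one, so $|\mathrm{tr}(ST)|\le n$ for any two of them. Hence the semigroup is bounded. Every accepted word extends to such a loop by adding boundedly many letters, and the $A_i$ are invertible. This proves the first claim.

If the second claim fails, we may assume that both matrices are orthogonal. They then fix a line in $\mathrm{Sym}^2\mathbb C^n$, which gives a coincidence. Also $g=A_{aabb}^{-1}A_{bbaa}\in SO(n)$. If $n=2$, then $g=I$. If $n\ge3$, then $g$ has the eigenvalue one or two eigenvalues with product one. Either way $\bS$ is also resonant.\hfill$\square$

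Fix $1\le r\le n$, and put $D=\binom nr$ and $B_i=\rho^{-r}\Lambda^rA_i$. For a node $v$, let $|x|_v$ be the supremum of $\|B_wx\|$ over the labels of paths leaving $v$, including the empty path. By Lemma~\ref{loops} this is a norm on $\mathbb R^D$. The matrix of a path has operator norm at most one between the norms of its endpoints. Let $\langle w\rangle$ be the largest of these operator norms over the paths labelled $w$. Then
\[
\langle w\rangle\le1,\quad\langle ww'\rangle\le\langle w\rangle\langle w'\rangle,\quad C^{-1}\le\langle w\rangle/\|B_w\|\le C.
\]
The top exponent of $B$ under $\mu$ is therefore $\inf_l\frac1l\sum_w\mu(w)\log\langle w\rangle$. If it is zero, then
\begin{equation}\label{one}
\langle w\rangle=1\quad\text{whenever }\mu(w)>0.
\end{equation}
For $r<n$ we write $\tau(w)=\|\Lambda^2B_w\|$.

\begin{lem}\label{tie}
Let $r<n$. To each accepted $w$ with $\langle w\rangle\ge1/2$ one can attach sets $X(w),\Xi(w)\subset\mathbb R^D$, each of at most $2|V|$ vectors with norms in $[C^{-1},C]$, such that:

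(a) For $x\in X(w)$, $\xi\in\Xi(w)$ and unit vectors $\eta$,
\begin{align*}
\|\eta^TB_w\|&\le C(|\eta^Tx|+\tau(w)),\\
\|B_w\eta\|&\le C(|\xi^T\eta|+\tau(w)).
\end{align*}
(b) If $\langle puf\rangle\ge1-\vartheta\ge1/2$, where $u$ may be empty, then some $x\in X(p)$ and $\xi\in\Xi(f)$ satisfy
\[
|\xi^TB_ux-1|\le\vartheta+C\tau(p)+C\tau(f).
\]
\end{lem}

\emph{Proof.} The singular value decomposition gives $B_w=x_wy_w^T+O(\tau(w))$, with $\|y_w\|=1$ and $\|x_w\|=\|B_w\|$. With $|\cdot|_v^*$ the dual norm, set
\[
X(w)=\{\pm|y_w|_v^*\,x_w\}_{v\in V},\quad\Xi(w)=\{|x_w|_v\,y_w\}_{v\in V}.
\]
Part (a) is immediate. For (b), take a path from $v$ to $v'$ that attains $\langle puf\rangle$. Up to $O(\tau(p)+\tau(f))$, the norm of $B_fB_uB_p$ along it is $|x_f|_{v'}\,|y_f^TB_ux_p|\,|y_p|_v^*$.\hfill$\square$

\begin{lem}\label{measure}
Suppose $h_*>0$. Let $\mu$ be an ergodic maximizing measure of entropy $h_*$, let $\cM_l$ be its set of words of length $l$ and positive probability, and let $r$ be the multiplicity of its top Lyapunov exponent. Then $r<n$, $|\cM_l|=e^{h_*l+o(l)}$, and $\langle w\rangle=1$ on $\cM_l$. The top exponent of $\Lambda^2B$ under $\mu$ is negative.
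\end{lem}

\emph{Proof.} Statement \eqref{one} holds for every exterior power up to the $r$-th. Used with the first power, it shows that all invariant measures on the support of $\mu$ are maximizing. The variational principle then gives the size of $\cM_l$.

Suppose $r=n$, and use the norms $|\cdot|_v$ of the first power. For each edge, divide the volume of the image of the initial unit ball by the volume of the final unit ball. This ratio is at most one, with equality only for an isometry. By \eqref{one} for the $n$-th power, the product of the ratios along a path with label in $\cM_l$ is at least $1/C$. So the path has boundedly many nonisometric edges. The graph of isometric edges must then accept exponentially many words, contrary to Lemma~\ref{loops}.

Thus $r<n$. The top exponent of $\Lambda^2B$ is the $(r+1)$-th exponent of $\mu$ minus the first, which is negative.\hfill$\square$

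\subsection{Ties produce resonances}

The next lemma says that in dimension $D$ one cannot make $D$ independent substitutions without changing a matrix coefficient, unless one substitution is resonant.

\begin{lem}\label{det}
Let $\xi,x\in\mathbb R^D$ and $M_i,M_i'\in\mathbb R^{D\times D}$, $1\le i\le D$, have norms at most $C_0$. Suppose that $|\xi^TN_D\cdots N_1x-1|\le\vartheta$ for all choices $N_i\in\{M_i,M_i'\}$. Then
\[
\min_i|\det(M_i'-M_i)|^{D^2}\le C\vartheta,
\]
where $C$ depends only on $C_0$ and $D$.
\end{lem}

\emph{Proof.} Put $E_i=M_i'-M_i$ and $\delta=\min_i|\det E_i|$. We may assume $\delta>0$ and $\vartheta\le1$. For $0\le i,j\le D$ define
\begin{align*}
z_i&=E_D\cdots E_{i+1}M_i\cdots M_1x,\\
\eta_j^T&=\xi^TM_D\cdots M_{j+1}E_{j+1}^{-1}\cdots E_D^{-1}.
\end{align*}
The matrix $(\eta_j^Tz_i)$ has size $D+1$ and rank at most $D$. Its entries are $O(\delta^{-D})$. For $i\le j$,
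\[
\eta_j^Tz_i=\xi^TM_D\cdots M_{j+1}E_j\cdots E_{i+1}M_i\cdots M_1x.
\]
This is $1+O(\vartheta)$ for $i=j$. For $i<j$, expanding the factors $E$ shows that it is $O(\vartheta)$. Every permutation other than the identity uses an entry with $i<j$. Expanding the determinant gives $0=1+O(\vartheta\delta^{-D^2})$.\hfill$\square$

\emph{Proof of Theorem~\ref{inverse}.} We may assume that $\bS$ is nonresonant. Apply Lemma~\ref{measure}, and choose $c>0$ such that the top exponent of $\Lambda^2B$ is below $-c$. Fix an integer $k\ge1$ and let $s\to\infty$.

Consider the words $pu_1\cdots u_Df\in\cM_{(2k+D)s}$ with $|u_i|=s$, $|p|=|f|=ks$ and $\tau(p),\tau(f)\le e^{-cks}$. Their measure tends to one, so there are at least $e^{h_*(2k+D)s-o(s)}$ of them. The data $(p,f,x,\xi)$ of Lemma~\ref{tie}(b) take at most $e^{2h_*ks+o(s)}$ values. One value is therefore shared by $e^{h_*Ds-o(s)}$ tuples $(u_1,\dots,u_D)\in\cM_s^D$. By Proposition~\ref{box}, these tuples contain a product of pairs $\{u_i,u_i'\}$. Lemma~\ref{det} yields
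\begin{equation}\label{gap}
(\rho^{-rDs}\Delta_s)^{D^2}\le Ce^{-cks}
\end{equation}
for all large $s$. Since $k$ is arbitrary, $\Delta_s^{1/s}\to0$.

Now let the entries lie in a number field. Each determinant defining $\Delta_s$ has a denominator at most $C^s$, and all its conjugates have modulus at most $C^s$. Taking the field norm gives Liouville's bound: either $\Delta_s=0$ or $\Delta_s\ge C^{-s}$. This proves the second claim.\hfill$\square$

\emph{Proof of Theorem~\ref{power}.} If $h(\bG)=0$, no two loops at a node have noncommuting labels, so $|\cL_l|$ is bounded and the claims are trivial. Otherwise take $r=1$. The gap gives $c>0$ with $\tau(w)\le Ce^{-c|w|}$ for every accepted word. Let
\[
\mathcal E_s(\vartheta)=\{w\in\cL_s:\langle w\rangle\ge1-\vartheta\}.
\]
Factors of these words satisfy the same inequality.

Since $\Delta_s\ge C^{-s}$, we can fix $k$ so large that $e^{-ck}\le1/2$ and \eqref{gap}, with any prescribed constant, fails for all $s\ge1$. Put $q=2k+n$ and suppose $\vartheta\le e^{-cks}$. Split a word of $\mathcal E_{qs}(\vartheta)$ as in the preceding proof. There are at most $C|\mathcal E_s(\vartheta)|^{2k}$ values of $(p,f,x,\xi)$. For each of them, Lemma~\ref{det} shows that the middle tuples contain no product of pairs. By Proposition~\ref{box},
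\[
|\mathcal E_{qs}(\vartheta)|\le C|\mathcal E_s(\vartheta)|^{q-2^{1-n}}.
\]
Set $\alpha=\log(q-2^{1-n})/\log q<1$. Iterating, we obtain
\begin{equation}\label{iterate}
\log|\mathcal E_s(e^{-cs})|\le Cs^\alpha\quad\text{for }s=q,q^2,\dots
\end{equation}
By \eqref{one}, worst-case words lie in $\mathcal E_l(0)$. Covering such a word by at most $q$ factors of length $q^{\lfloor\log_ql\rfloor}$ proves the first bound.

For \eqref{near} we may assume that $\eps$ is small. Let $s$ be the largest power of $q$ with $\vartheta:=e^{-cs}\ge\sqrt\eps$, so that $s$ is comparable to $\log(1/\eps)$. A word $w\in\cW_l(\eps)$ has $\langle w\rangle\ge e^{-\eps l}/C$. Cut it into blocks of length $s$ and a remainder. By submultiplicativity and $\eps l\ge1$, at most $Cl\sqrt\eps$ blocks lie outside $\mathcal E_s(\vartheta)$. Choosing their positions and using \eqref{iterate},
\[
|\cW_l(\eps)|\le2^{l/s}\,e^{Cls^{\alpha-1}}\,m^{s(1+Cl\sqrt\eps)}.
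\]
This gives \eqref{near}. Finally, \eqref{finite} follows from \eqref{union} and $|\cL_l|\ge e^{lh(\bG)}$.\hfill$\square$

\emph{Proof of Proposition~\ref{dense}.} We construct a nonempty open set of nonresonant tuples over some $\mathbb Q_p$. This suffices because $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_p$.

Let $J$ be the antidiagonal permutation matrix. Choose integer matrices $Q_i$ such that all leading principal minors of $Q_i$ and of $Q_iQ_j^{-1}J$, $i\ne j$, are nonzero. Choose a prime $p$ for which they are units.

There is a rational lower unitriangular matrix $U$ whose lower left $s\times s$ minor is $p^s$ for $1\le s<n$. Indeed, take such a matrix of size $n-1$ as the lower right block, and solve for the first column from the bottom up. Put $T_M=\mathrm{diag}(1,p^M,\dots,p^{(n-1)M})$ and $P_i=T_{iM'}UT_{iM'}^{-1}$, where $M'$ is a large multiple of $n$. Then $P_i\equiv I$ modulo $p$. For $i<j$, the matrix $P_j^{-1}P_i$ is the conjugate by $T_{iM'}$ of a matrix $p$-adically close to $U$. So its lower left $s\times s$ minor has valuation $s$ modulo $n$. By Jacobi's identity, the corresponding valuation for its inverse is $-s$ modulo $n$.

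Set $A_i=P_iTQ_i$, where $T=T_M$ and $M$ is a much larger multiple of $n$. Let $g=A_u^{-1}A_{u'}$, with $u\ne u'$ of equal length. After cancellation and conjugation, we may assume that the first letters differ and that the last letters differ. Since $T^{-1}=p^{-(n-1)M}JTJ$, the matrix $g$ is conjugate to a power of $p^M$ times a product of factors $TS$. Exactly one $S$ has the form $JP_i^{-1}P_j$ with $i\ne j$. The others have the form $Q_iP_j$, $J(Q_iP_j)^{-1}J$, or $Q_iQ_j^{-1}J$ with $i\ne j$, and their leading principal minors are units. All $S$ are $p$-integral.

Let $d_0$ bound the valuations of all these leading minors, and take $M>2d_0$. In $\Lambda^s\mathbb Q_p^n$, consider the vectors whose other coordinates all exceed the first in valuation by more than $d_0$. They span the space. Each $\Lambda^s(TS)$ preserves this set, and adds to the first valuation exactly $M\binom s2$ plus the valuation of the $s$-th leading minor of $S$. This determines the $p$-adic spectral radius of $\Lambda^sg$.

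It follows that the product of the $s$ largest eigenvalues of $g$ has valuation $\pm s$ modulo $n$, with one sign for all $s$. Hence every eigenvalue has valuation $\pm1$ modulo $n$, and no $r$ of them have product one when $0<r<n$. The argument depends on the $Q_i$ only modulo $p$, so it covers an open set.\hfill$\square$

\subsection{Polynomial families}

We now prove Theorem~\ref{family}. Ties force many products to nearly annihilate one vector, so certain determinants are small at $\theta$. Outside $\mathcal Z$ their derivatives are small too. We transfer this to short words on a fixed neighbourhood of $\theta$, where it contradicts the rationality of the coefficients.

For $1\le r<n$ and $D=\binom nr$, a \emph{minor} of the words $w^1,\dots,w^D$ is a determinant whose $i$-th column is a column of $(\Lambda^rA_{w^i})^T$. It is a polynomial in $\theta$. A $D$-tuple of words of length $\ell$ is \emph{$(k,a)$-bad} at $\theta$ if one of its minors $F$ has a partial derivative of order at most $k$ whose modulus at $\theta$ exceeds $e^{a\ell}|F(\theta)|$.

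\begin{lem}\label{typical}
The following holds for all $\theta$ outside a set of Hausdorff dimension at most $d-1$. For all $r$, $k\ge1$, rational $a>0$, and every subshift of entropy $h$, there is $\zeta>0$ such that, for large $\ell$, at most $e^{(Dh-\zeta)\ell}$ tuples of its words of length $\ell$ are $(k,a)$-bad.
\end{lem}

\emph{Proof.} Fix a rational $\sigma\in(d-1,d)$. Let $\nu$ be a compactly supported probability measure giving mass $O(t^\sigma)$ to balls of radius $t$.

For a nonzero real polynomial $F$ of degree $O(\ell)$ and $M\ge1$, consider the set $\{|\partial_jF|>M|F|\}$ in a fixed cube. On each line in direction $j$, it lies within $O(\ell/M)$ of the complex roots of $F$. Its volume is thus $O(\ell^2/M)$, and it contains $O(\ell^2M^{d-1})$ grid cubes of side $1/M$. Any other grid cube that meets it also meets the zero set of the nonzero polynomial $(\partial_jF)^2-M^2F^2$. By \cite{wongkew}, the $t$-neighbourhood of a real algebraic hypersurface of degree $b$ has volume $O(\sum_{i=1}^d(bt)^i)$ in a fixed ball. So there are $O(\ell^dM^{d-1})$ such cubes. The set therefore has $\nu$-measure $O(\ell^{d+2}M^{d-1-\sigma})$.

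Apply this with $M=e^{a\ell/k}$ to the derivatives of order less than $k$ of each minor. A fixed tuple is bad on a set of $\nu$-measure $O(\ell^{d+2}e^{-4\zeta\ell})$, where $\zeta=a(\sigma-d+1)/(4k)$. Fix a subshift of finite type. By Markov's inequality and the Borel--Cantelli lemma, for $\nu$-almost every $\theta$ the fraction of its tuples that are bad is eventually at most $e^{-2\zeta\ell}$.

Let $\mathcal Z_\sigma$ be the Borel set where this fails for some $r,k,a$ and some subshift of finite type. These choices are countable, so $\mathcal Z_\sigma$ is null for every such $\nu$. By Frostman's lemma it has dimension at most $\sigma$. Every subshift of entropy $h$ lies in one of finite type and entropy less than $h+\zeta/D$. The conclusion therefore holds outside $\bigcap_\sigma\mathcal Z_\sigma$.\hfill$\square$

On $\mathbb C^d$ we use the maximum norm $|z|$, and we write $[F]_\eps=\sup_{|z|\le\eps}|F(z)|$. For polynomials $F,Q$ with $Q(0)\ne0$,
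\begin{equation}\label{divide}
[F]_\eps\le[F]_{2\eps}^{2/3}\,\big([FQ]_{2\eps}/|Q(0)|\big)^{1/3}.
\end{equation}
To see this, restrict to a complex line through the origin. By subharmonicity of $\log|Q|$, the mean of $\log|F|$ on the circle of radius $2\eps$ is at most $\log([FQ]_{2\eps}/|Q(0)|)$. Now bound the nonpositive subharmonic function $\log(|F|/[F]_{2\eps})$ by its Poisson integral, whose kernel is at least $1/3$ on the disc of radius $\eps$.

The next lemma is a finite form of quasi-analyticity. It is inspired by the uniqueness theorem for finely holomorphic functions (see \cite{fuglede}).

\begin{lem}\label{spread}
Given $c,\eps_0>0$ and $C_0\ge1$, there are $\kappa,\eps_1>0$ such that, for every large $K$, there are $k$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $F_t,Q_t$, $K\le t\le\ell$, be polynomials with $Q_t(0)=1$ for $t>K$. Suppose that for $|z|\le\eps_0$ and $t<s$,
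\begin{align*}
|F_t|,\ |Q_t|&\le C_0e^{C_0t|z|}\quad\text{(also for $t=\ell$)},\\
|F_tQ_s-F_sQ_t|&\le C_0e^{-ct+C_0s|z|}.
\end{align*}
If the derivatives of $F_\ell$ at $0$ of orders $0,\dots,k$ have modulus at most $\ell^{-k-1}$, then $[F_K]_{\eps_1}\le e^{-\kappa K}$.
\end{lem}

\emph{Proof.} We work on complex lines through the origin. This multiplies the bound on the derivatives by a constant depending on $k$ and $d$. Put $\kappa=c/10$, and let $H(t,\eps)$ be the statement $[F_t]_\eps\le e^{-\kappa t}$. Choose an integer $M\ge2$ with $\kappa M\log2\ge c\log(4M^2)$.

Assume $H(Mt,\eps/M^2)$ with $4\eps\le\eps_0$. The three circles theorem for the radii $\eps/M^2$, $2\eps$, $4\eps$ gives
\[
[F_{Mt}]_{2\eps}\le C_0e^{-ct+4C_0Mt\eps}.
\]
Hence $[F_tQ_{Mt}]_{2\eps}\le2C_0^2e^{-ct+6C_0Mt\eps}$. By \eqref{divide}, there is $\eps_1>0$ such that $H(t,\eps)$ follows whenever $\eps\le\eps_1$ and $t\ge K$, provided $K$ is large. It thus suffices to prove $H(T,\eps_1K^2/T^2)$ for one value $T=M^jK$.

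By Cauchy's estimate there is $C_1$ such that $|Q_s|\ge1/2$ on $|z|\le1/(C_1s)$, for $s>K$. On this disc $f_s=F_s/Q_s$ is bounded by a constant, and $f_s-f_{s-1}=O(e^{-cs})$ for $s>K+1$. Put $k=\lfloor cT/2\rfloor$ and let $|z|\le1/(eC_1T)$. For $s>T$, the Taylor polynomial of order $k$ of $f_s-f_{s-1}$ is
\[
O\big(e^{-cs}(s/T)^k\big)=O(e^{-cs/2}).
\]
The coefficients of $1/Q_\ell$ up to order $k$ are $O_k(\ell^k)$. So the Taylor polynomial of $f_\ell$ is $O_k(1/\ell)$, which is at most $e^{-cT/2}$ if $\ell_0$ is large in terms of $T$. Summing over $s$, the Taylor polynomial of $f_T$ is $O(e^{-cT/2})$. Its remainder is $O(e^{-k})$.

Thus $F_T=O(e^{-cT/2})$ on $|z|\le1/(eC_1T)$, with a constant independent of $T$. For large $j$ this gives the required statement.\hfill$\square$

Let $\mathcal Z$ be the union of the exceptional sets of Lemma~\ref{typical} for $\bS(\cdot)$ and for the transposed family. For the rest of the proof, suppose that $\theta\notin\mathcal Z$, that $\bS(\theta)$ has no coincidence, and that $h:=h_*>0$ for some automaton. Take $\mu$, $\cM_l$, $r$ and $\rho$ at this parameter, as in Lemma~\ref{measure}. Put
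\[
Z_w(z)=\rho^{-r|w|}\big(\Lambda^rA_w(\theta+z)\big)^T,
\]
so that $Z_{ww'}=Z_wZ_{w'}$ and $Z_w(0)=B_w^T$. From now on minors are formed from $Z$, which does not affect badness. Expanding the product around $z=0$ and using Lemma~\ref{loops} on each factor of $w$ gives, for accepted $w$ and $|z|\le1$,
\begin{equation}\label{growth}
\|Z_w(z)\|\le Ce^{C|w||z|}.
\end{equation}

\begin{lem}\label{flat}
For all $\kappa,\eps_1>0$ there is $\chi\in(0,h)$ such that the following holds for large $K$. If all minors $F$ of words in $\mathcal Y\subset\cM_K$ satisfy $[F]_{\eps_1}\le e^{-\kappa K}$, then $|\mathcal Y|\le e^{(h-\chi)K}$.
\end{lem}

\emph{Proof.} Let $s=\lfloor a K\rfloor$ and $\chi=3^{-D}ha$, with a small $a>0$ to be chosen. Suppose that $\mathcal Y$ is larger than claimed. Some suffix $y$ of length $K-Ds$ is then shared by $e^{hDs-\chi K-o(K)}$ of its words. By Proposition~\ref{box}, $\mathcal Y\supset U_1\cdots U_Dy$, where each $U_i\subset\cM_s$ has three elements.

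For $0\ne b\in\mathbb C^D$, put $W_D=\mathbb Cb$ and $W_{i-1}=\sum_{u\in U_i}Z_u(0)W_i$. If $W_i$ is proper and $\dim W_{i-1}=\dim W_i$, the three images are equal, and taking annihilators gives a coincidence. Hence $W_0=\mathbb C^D$. In other words, the forms
\[
\Phi(z,b)=\det\big(Z_{u^1}(z)b,\dots,Z_{u^D}(z)b\big),
\]
with $u^i\in U_1\cdots U_D$, have no common zero $b\ne0$ at $z=0$.

Forms of degree $D$ in $D$ variables with no common nontrivial zero generate all forms of degree greater than $D(D-1)$. This is Macaulay's bound (see \cite{lazard}). So the linear map $(G_\Phi)\mapsto\sum G_\Phi\Phi$, into the forms of degree $D^2$ in $b$, is onto at $z=0$. Its matrix has bounded size. Let $R(z)$ be a maximal subdeterminant with $R(0)\ne0$. Cramer's rule gives
\[
R(z)\,b_i^{D^2}=\textstyle\sum_\Phi G_{i,\Phi}(z,b)\,\Phi(z,b),
\]
where $R$ and the coefficients of the forms $G_{i,\Phi}(z,\cdot)$ are bounded by $e^{Cs}$ on $|z|\le1$.

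Substitute for $b$ a column $b(z)$ of $Z_y(z)$ having a coordinate with $|b_i(0)|\ge1/C$. Each $\Phi$ becomes a minor of words in $\mathcal Y$. By \eqref{growth} and \eqref{divide}, for $2\eps\le\min(\eps_1,1)$,
\[
[R]_\eps\le Ce^{Cs+CK\eps-\kappa K/3}.
\]
On the other hand, $R(z)$ is $\rho^{-O(s)}$ times a nonzero rational polynomial in $\theta+z$, of degree $O(s)$ and denominator at most $e^{Cs}$. Translation does not change its coefficients of top degree, so Cauchy's estimate gives $[R]_\eps\ge(\eps/C)^{Cs}$. The constants do not depend on $a$, $\eps$ or $K$. Choosing $\eps$ small and then $a$ small gives a contradiction.\hfill$\square$

\begin{lem}\label{noncon}
For every $c_0>0$ there are $\delta>0$ and sets $\mathcal G_L\subset\cM_L$ with $\mu(\mathcal G_L)\ge0.9$ such that, for large $L$ and every unit vector $\eta$, at most $e^{(h-\delta)L}$ words $w\in\mathcal G_L$ satisfy $\|B_w\eta\|\le e^{-c_0L}$.
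\end{lem}

\emph{Proof.} We first choose the constants. The function
\[
\psi(w)=\log\sup_{|z|\le\eps_0}\|\Lambda^2Z_w(z)\|
\]
is subadditive. By Lemma~\ref{measure} and continuity, its mean at some fixed length is negative for small $\eps_0\le1$. By Kingman's theorem its almost sure growth rate is below some $-c<0$. Call $w$ \emph{regular} if $\psi(w_1\cdots w_t)\le-ct$ for all $K\le t\le|w|$. The probability of being regular tends to one as $K\to\infty$, uniformly in the length.

Take $\kappa,\eps_1$ from Lemma~\ref{spread}, for a constant $C_0$ determined below by \eqref{growth} alone. Take $\chi$ from Lemma~\ref{flat}, and put $\chi'=\chi/(4\log m)$. Fix $K\ge4/\chi$ large enough for both lemmas, and so large that irregular words have probability at most $\chi'/10$. This fixes $k$. Take $\zeta$ from Lemma~\ref{typical}, for the support of $\mu$ and a rational $0<a\le c_0/4$. Finally choose $0<\delta_0\le1/2$ such that $\|B_b^{-1}\|\le e^{c_0L/2}$ for all words with $|b|\le\delta_0L$, and put $J=\lfloor\delta_0L/K\rfloor$.

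Let $\mathcal G_L$ consist of the words for which the suffix after position $jK$ is irregular for at most $\chi'J$ indices $0\le j<J$. Markov's inequality gives $\mu(\mathcal G_L)\ge0.9$.

Let $\mathcal U=\{w\in\cM_L:\|B_w\eta\|\le e^{-c_0L}\}$. Fix a prefix $b$ of length $jK$ with $j<J$, and put $\ell=L-jK$. Call $y\in\cM_K$ \emph{heavy after $b$} if at least $e^{(h-\zeta/(2D))\ell}$ regular words $w$ begin with $y$ and satisfy $bw\in\mathcal U$. We claim that at most $e^{(h-\chi)K}$ words are heavy after $b$.

Let $y^1,\dots,y^D$ be heavy. They have at least $e^{(Dh-\zeta/2)\ell}$ tuples of such extensions, so one tuple $w^1,\dots,w^D$ is not bad. Every column of every $Z_{w^i}(0)$ lies within $e^{-c_0L/2}$ of the hyperplane $(B_b\eta)^\perp$. The minors of this tuple are therefore $O(e^{-c_0\ell/2})$ at $0$, and their derivatives up to order $k$ are $O(e^{-c_0\ell/4})$.

For each $w=w^i$, choose a basis vector $e$ such that $g=Z_w(0)e$ has norm at least $1/C$. For $K<t\le\ell$ set
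\[
g_t(z)=Z_{w_1\cdots w_t}(z)\,Z_{w_{t+1}\cdots w_\ell}(0)\,e,
\]
and let $g_K(z)$ be an arbitrary column of $Z_{y^i}(z)$. Put $q_t=g^Tg_t/\|g\|^2$, so that $q_t(0)=1$ for $t>K$. For $t<s$, the vectors $g_t$ and $g_s$ share the left factor $Z_{w_1\cdots w_t}(z)$. Regularity and \eqref{growth} give, for $|z|\le\eps_0$,
\[
\|q_sg_t-q_tg_s\|\le C\|g_t\wedge g_s\|\le Ce^{-ct+Cs|z|}.
\]
By multilinearity, $F_t=\det(g_t^1,\dots,g_t^D)$ and $Q_t=\prod_iq_t^i$ satisfy the hypotheses of Lemma~\ref{spread}, with $C_0$ independent of $K$. Here $F_\ell$ is a minor of the $w^i$, and $F_K$ is an arbitrary minor of the $y^i$. Thus $[F_K]_{\eps_1}\le e^{-\kappa K}$, and Lemma~\ref{flat} proves the claim.

It remains to count. Consider first the words of $\mathcal U$ that have, for some $j<J$, a regular suffix after position $jK$ whose first block is not heavy. Their number is at most
\[
\sum_{j<J}|\cM_{jK}|\,m^Ke^{(h-\zeta/(2D))(L-jK)}\le e^{(h-\zeta/(4D))L+o(L)}.
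\]
In every other word of $\mathcal U\cap\mathcal G_L$, all but $\chi'J$ of the first $J$ blocks are heavy. The number of these words is at most
\[
2^Je^{(h-\chi)KJ}m^{\chi'KJ}|\cM_{L-KJ}|\le e^{(h-\chi\delta_0/2)L+o(L)}.
\]
Both bounds are uniform in $\eta$.\hfill$\square$

\emph{Proof of Theorem~\ref{family}.} Choose $c>0$ such that the top exponent of $\Lambda^2B$ is below $-c$, and put $c_0=c/3$. Transposing the matrices and reversing all words preserves our assumptions. So Lemma~\ref{noncon} also holds for the inequality $\|\eta^TB_w\|\le e^{-c_0L}$, with other sets $\mathcal G_L'$. Let $\delta$ work for both versions.

For large $L$, the words $pf\in\cM_{2L}$ with $p\in\mathcal G_L'$, $f\in\mathcal G_L$ and $\tau(p),\tau(f)\le e^{-cL}$ have measure at least $1/2$. Form a bipartite graph on the pairs $(p,x)$ and $(f,\xi)$, with $p,f$ as above, $x\in X(p)$ and $\xi\in\Xi(f)$. Join them when $|\xi^Tx-1|\le Ce^{-cL}$. Each side has at most $e^{hL+o(L)}$ vertices, and Lemma~\ref{tie}(b) gives at least $e^{2hL-o(L)}$ edges. By the Cauchy--Schwarz inequality, there are at least $e^{3hL-o(L)}$ triples consisting of a vertex $(p,x)$ and two neighbours $(f,\xi)$, $(f',\xi')$.

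If $\|\xi-\xi'\|\ge e^{-cL/2}$, let $\eta$ be the unit vector along $\xi-\xi'$. Then $|\eta^Tx|\le Ce^{-cL/2}$, so $\|\eta^TB_p\|\le e^{-c_0L}$ by Lemma~\ref{tie}(a). Given the two neighbours, there are at most $e^{(h-\delta)L}$ choices of $p$.

Otherwise, let $\eta$ be a unit vector orthogonal to $\xi$. Then $\|B_{f'}\eta\|\le e^{-c_0L}$ in the same way. Given the other two vertices, there are at most $e^{(h-\delta)L}$ choices of $f'$.

The number of triples is thus at most $e^{(3h-\delta)L+o(L)}$, a contradiction.\hfill$\square$

\emph{Proof of Corollary~\ref{all}.} Apply Theorem~\ref{family} with all entries as parameters. It remains to show that each coincidence condition defines a proper algebraic subset of the invertible tuples. It is Zariski closed because Grassmannians are complete.

By \cite[Theorem~1.1]{bggt}, $SL_n(\mathbb C)$ contains a nonabelian free group in which any two noncommuting elements generate a Zariski dense subgroup. We may take its rank to be $m$. Zariski dense subgroups are irreducible in all our representations. So it suffices to check that $u^{-1}u'$ and $u^{-1}u''$ do not commute in the free group when $u,u',u''$ are distinct positive words of equal length.

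Each of $u^{-1}u'$, $u^{-1}u''$ and $u'^{-1}u''$ is conjugate to a cyclically reduced word $a^{-1}b$ with $a,b$ positive and nonempty. Such a word is not a proper power. If the first two elements commuted, all three would lie in $\{g,g^{-1}\}$ for some $g\ne1$. This is impossible, since the third is the quotient of the first two.\hfill$\square$

\section{Conclusion}

Under uniform sampling, the sampled Lyapunov program approaches the CJSR at the sample exponent $h(\bG)-h_*$. This exponent is the full entropy of the automaton for every nonresonant tuple with algebraic entries. The same holds for all coincidence-free parameters of a rational polynomial family, outside a set of codimension at least one. For these systems, the exponential dependence on entropy found by \cite{banse} cannot be removed by a better analysis of the same program.

Our lower bounds do not apply to methods that identify the matrices (see \cite{vuille2} for a comparison of the two approaches). Two questions remain open. We do not know whether a nonresonant tuple with transcendental entries can have $h_*>0$. We also do not know whether the number of worst-case words in Theorem~\ref{power} is in fact polynomial.

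\end{document}
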